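# Which Single-Predicate Horn Specifications Have a Program That Linearization Can Verify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Angelis, Fioravanti, Pettorossi, and Proietti verify an imperative program against a recursive Horn specification by turning the specification into goals on several runs of the program, linearizing those goals, and searching for a solution in linear arithmetic. We ask whether every specification has at least one terminating implementation on which this method succeeds. We consider specifications without auxiliary predicates whose precondition is the domain of the specified function, and we express program steps and solutions in Presburger arithmetic.

The answer is negative: for a three-clause recursion that sorts the binary digits of a number, the method fails on every terminating program. We then characterize the specifications that do have a verifiable implementation, by a condition that mentions no program. The condition holds for all deterministic recursion equations without nested calls, and also when the nested calls tend to infinity effectively, as for Ackermann's function. Finally, every specification of our class has a verifiable implementation if the atoms to be unfolded are chosen by a suitable rule, and this fails for rules that delay each atom only a bounded number of times.

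*Keywords:* Program verification, constrained Horn clauses, linearization, recursive specifications, self-composition.

## 1 Introduction

An automatic verifier that uses a decidable assertion language must fail on some correct programs. A common response is to rewrite the program until the proof goes through. For a linear arithmetic postcondition this always works. It is enough to let the program test the postcondition before halting, and loop if the test fails. A correct program computes the same function as before, and its proof becomes trivial.

The method of De Angelis et al. (2015) deals with richer postconditions, defined by recursive Horn clauses. Each clause becomes a goal stating that the input-output relation of the program obeys that clause. A transformation called *linearization* (LIN) merges the runs mentioned in a goal, and a solver looks for a linear arithmetic model of the resulting clauses. Since these goals relate different runs, it is no longer clear that a program can be made verifiable by testing its own result. This suggests the following question.

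> Given a specification, is there *some* terminating program that the method can verify against it?

In this paper we answer the question for specifications without auxiliary predicates whose precondition is the domain of the specified function. Program steps and models are definable in Presburger arithmetic. We call a specification *realizable* if such a program exists.

First, we explain why termination must be required. Without it the encoding accepts incorrect programs, so Theorem 1 of De Angelis et al. (2015) needs an additional hypothesis.

Then, we prove that the well-founded recursion

$$f(0)=0,\qquad f(2n)=f(f(n))\ \ (n\ge 1),\qquad f(2n+1)=2f(n)+1$$

is not realizable. The earlier incompleteness results known to us each concern a given program. This one holds whatever the algorithm, the number of variables, and the tests performed at run time.

Next, we characterize realizability. Suppose that the table of $f$ is revealed one entry at a time. A specification is realizable exactly when the consequences of the revealed entries can be summarized by attaching a fixed number of integers, in a piecewise affine way, to each remaining input. For deterministic recursion equations we derive a simpler sufficient condition, which is also necessary when each clause has at most one nested call, placed last and used injectively.

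Finally, we show that the limitation comes from unfolding all atoms together. It disappears if an atom may wait arbitrarily long, and it persists if waiting is bounded.

Section 2 fixes the setting. Section 3 proves the impossibility result, Section 4 presents the characterization, and Section 5 treats selective unfolding. Section 6 discusses related work. The longer proofs are in the Appendix.

## 2 Specifications, Programs, and Linearization

A set or a map is *definable* if it is first-order definable in $(\mathbb Z,+,<)$. By quantifier elimination, a definable set is a Boolean combination of linear inequalities and congruences.

A set of constrained Horn clauses is *LA-solvable* if it has a model in which all predicates are definable. This amounts to allowing existential quantifiers in solutions, as De Angelis et al. (2018) do. Our negative results hold a fortiori for quantifier-free solutions.

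### 2.1 Encoding Specifications into Goals

**Definition 1 (Specification).** A *specification* is a finite set *Spec* of clauses

$$f(X_0,Y_0)\leftarrow c,\ f(X_1,Y_1),\dots,f(X_m,Y_m)\qquad(m\ge0)$$

with definable constraints $c$, whose least model is the graph of a function $f:D\to\mathbb Z$. The set $D\subseteq\mathbb Z^q$ is assumed infinite and definable, and it is the precondition.

The function $f$ is computable, by enumeration of derivations. A pair $(x,y)\in D\times\mathbb Z$ is *true* if $y=f(x)$, and *false* otherwise.

A *program* has states in some $\mathbb Z^d$. It is given by an initialization map $\iota$, a step map $T$, a set $H$ of *halted* states, and an output map $o$. All four are definable, and $T(s)=s$ for $s\in H$. The input-output relation $r$ is defined by the clauses

$$
\begin{aligned}
r(X,Y)&\leftarrow X\in D,\ S=\iota(X),\ run(S,Y)\\
run(S,Y)&\leftarrow S\in H,\ Y=o(S)\\
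run(S,Y)&\leftarrow S\notin H,\ S'=T(S),\ run(S',Y).
\end{aligned}
$$

This is what the removal of the interpreter produces in De Angelis et al. (2015), except that we keep the program label in the state and omit the final values of the variables other than the result. Conversely, every such quadruple can be written as a single while loop that uses linear expressions and division by constants.

Each clause of *Spec* is encoded by the goal

$$\mathit{false}\leftarrow c,\ Z\ne Y_0,\ r(X_0,Z),\ r(X_1,Y_1),\dots,r(X_m,Y_m).$$

A *violation* is a list $((x_0,z),(x_1,y_1),\dots,(x_m,y_m))$ of pairs in $D\times\mathbb Z$ that satisfies the constraints of one of these goals, for some values of the other variables. Let $k$ be the largest number of atoms in a goal. All lists of pairs in this paper have length at most $k$, so we can speak of definable sets of lists.

**Example 1 (Termination is needed).** Take the Fibonacci specification $f(0)=f(1)=1$, $f(n+2)=f(n)+f(n+1)$ on $D=\mathbb N$, and the program

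```
while (n<=1) { u=u };  u=0;  halt
```

with result `u`. Here $r(n,y)$ holds iff $n\ge2$ and $y=0$. The goals for the base cases hold vacuously, and the remaining goal holds because $0=0+0$. Yet the program returns $0$ on input $2$.

Thus satisfiability of the goals does not imply partial correctness, contrary to Theorem 1 of De Angelis et al. (2015). Step (8) of their proof needs termination on the recursive calls of an input, and only termination on the input itself is available. The correct statement is an instance of recursion induction (McCarthy 1963).

**Proposition 1 (Correctness of the Encoding).** *A program that terminates on all of $D$ computes $f$ iff no violation consists of input-output pairs of that program.*

*Proof.* No violation consists of true pairs, because the least model satisfies *Spec* and is functional. For the converse, use induction on the derivation of a fact $f(x_0,y_0)$. Its premises are input-output pairs. The program returns some $z$ on $x_0$, and $z\neq y_0$ would give a violation. □

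### 2.2 Linearization and Invariants

LIN takes a nonlinear goal and unfolds each of its atoms once. In each resulting clause it folds the whole conjunction $A_1,\dots,A_j$ of atoms, using a definition $newp(V)\leftarrow A_1,\dots,A_j$. Here $V$ consists of the variables that the conjunction shares with the head or the constraint. Every new definition is processed in the same way.

**Definition 2 (Realizability).** *Spec* is *realizable* if there is a program that terminates on all of $D$ and for which the output of LIN is LA-solvable.

It is convenient to restate LA-solvability in the familiar terms of lockstep products. Consider pairs $(s,y)$ of a state and a proposed output. Such a pair is *final* if $s\in H$ and $y=o(s)$. It is *failed* if $s\in H$ and $y\ne o(s)$.

An *invariant* is a definable set $I$ of lists of such pairs with the following properties.

- **(I1)** For every violation $((x_i,y_i))_i$, the list $((\iota(x_i),y_i))_i$ is in $I$.
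- **(I2)** Applying $T$ to all states of a list in $I$ gives a list in $I$.
- **(I3)** Every list in $I$ contains a pair that is not final.

Closing $I$ under deletion of final pairs preserves these properties, since $T$ fixes halted states. We assume this closure whenever we are given an invariant for LIN.

**Lemma 1.** *The output of LIN is LA-solvable iff the program has an invariant.*

By Proposition 1, a terminating program that has an invariant computes $f$.

## 3 A Limitation of Linearization That Holds for All Programs

Let $w(n)$ be the number of ones in the binary expansion of $n$. Then $\sigma(n)=2^{w(n)}-1$ is the number obtained by sorting those digits. Call $y$ *sorted* if $\sigma(y)=y$, that is, if $y+1$ is a power of two.

Since $\sigma(n)\le n$ and $\sigma(\sigma(n))=\sigma(n)$, induction shows that $\sigma$ is the function specified on $\mathbb N$ by the following set $\mathit{Spec}_{sort}$.

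```
S1. f(0,0).
S2. f(X,Z) :- X=2*N,   N>=1, f(N,Y), f(Y,Z).
S3. f(X,Z) :- X=2*N+1, N>=0, Z=2*Y+1, f(N,Y).
```

The runs on small inputs $y$ end before the runs on large inputs $n$ can tell which $y$ they depend on. From then on, an invariant has to remember which small numbers are sorted. The next lemma shows that it cannot.

**Lemma 2.** *No definable relation $E\subseteq\mathbb Z^d\times\mathbb Z$ has the following property: for every $J$ there is a definable map $\lambda$ such that, for all $n\ge1$ and $0\le y<2^J$,*

$$y=\sigma(n)\ \Longrightarrow\ E(\lambda(n),y)\ \Longrightarrow\ y\text{ is sorted}.$$

*Proof.* Suppose that $E$ has the property. By quantifier elimination there is a constant $c$ such that each set $\{y: E(a,y),\ 0\le y<2^J\}$ is a union of at most $c$ arithmetic progressions, whatever $a$ and $J$ are. No three distinct sorted numbers form a progression. Hence, for $a=\lambda(n)$, this set has at most $2c$ elements.

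Take $J=2c+1$. For $1\le j\le J$, the set $U_j=\{n\ge1:E(\lambda(n),2^j-1)\}$ is definable and contains every $n$ with $w(n)=j$. These sets are eventually periodic, with a common period $p$. Choose $L\ge1$ such that $2^{a+L}\equiv2^a\pmod p$ for all $a\ge L$.

For every $j\ge1$ there are arbitrarily large $n\equiv2^L\pmod p$ with $w(n)=j$. For $j=1$ take $2^{iL}$. To pass from $j$ to $j+1$, replace the leading term $2^a$ of $n$, where $a\ge L$, by $2^{a+iL-1}+2^{a+2iL-1}$ with $i$ large.

Therefore every large enough $n\equiv2^L\pmod p$ belongs to all of $U_1,\dots,U_J$. For such an $n$ the set above has at least $2c+1$ elements, a contradiction. □

**Theorem 1 (An Unrealizable Specification).** *There is no program, terminating on all of $\mathbb N$, for which the linearized goals of $\mathit{Spec}_{sort}$ are LA-solvable.*

*Proof.* Otherwise, by Lemma 1, some program computing $\sigma$ has an invariant $I$. Let $E((s,s'),y)$ mean that $((s,y),(s',y))\notin I$. Given $J$, let $t$ bound the running times on the inputs below $2^J$, and put

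$$\lambda(n)=(T^t\iota(2n),\ T^t\iota(n)).$$

This map is definable, since $t$ is fixed. Let $n\ge1$ and $0\le y<2^J$, and consider the list

$$\Lambda=((T^t\iota(2n),y),\ (T^t\iota(n),y)).$$

If $y=\sigma(n)$, further steps make both pairs final. So $\Lambda\notin I$, by (I2) and (I3).

If $y$ is not sorted, then $((2n,y),(n,y),(y,\sigma(y)))$ is a violation of S2. After $t$ steps the third pair is final, and deleting it shows that $\Lambda\in I$.

Thus $E$ contradicts Lemma 2. □

## 4 Characterizing the Realizable Specifications

Order $D$ by maximum norm, and then lexicographically. This order $\prec$ is definable, and it enumerates $D$ as $u_0,u_1,\dots$. At *stage* $N$, the inputs $u_0,\dots,u_{N-1}$ are *revealed*, and $D_N$ is the set of the other inputs. A pair is revealed if its input is.

### 4.1 Digests

Let $M\ge1$ be an integer. An *$M$-cell* is a set $\{M^ez+\rho: z\in P\cap\mathbb Z^q\}$, where $P$ is a rational polyhedron and $\rho\in\{0,\dots,M^e-1\}^q$. An *$M$-map* is given by a finite partition of its domain into $M$-cells with a common exponent $e$, together with an integer affine function of $z$ on each cell.

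By quantifier elimination, every definable map is an $M$-map for some $M$, and then also for each multiple of $M$. By refining cells, one sees that $M$-maps are effectively closed under tupling, composition, and definition by cases. They are also closed under changing or removing finitely many points.

A sequence of maps $\ell_N:D\to\mathbb Z^d$ is *uniform* if, for some fixed $M$ and $d$, a description of $\ell_N$ as an $M$-map can be computed from $N$. The number of cells and the coefficients may grow with $N$.

**Definition 3 (Digest).** Consider a uniform sequence $(\ell_N)$ and a definable set $F$ of nonempty lists. Given a list $\Lambda$ of pairs in $D\times\mathbb Z$, delete the pairs revealed at stage $N$ and replace each remaining $(x,y)$ by $(\ell_N(x),y)$. We say that $\Lambda$ is *rejected at stage $N$* if the result is in $F$. These data form a *digest* of *Spec* if:

- **(D1)** every violation is rejected at stage $0$;
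- **(D2)** a list that is rejected at stage $N$, and has no false pair with input $u_N$, is rejected at stage $N+1$.

We call $\ell_N(x)$ the *label* of $x$. Two consequences of the definition will be useful. A violation whose revealed pairs are all true is rejected at the current stage. A list of true pairs is never rejected, because all its pairs are eventually deleted.

**Theorem 2 (Characterization).** *A specification in the sense of Definition 1 is realizable iff it has a digest.*

*Proof of the 'only if' part.* Take a terminating program with an invariant $I$. Let $t_N$ be the sum of its running times on $u_0,\dots,u_{N-1}$. Put $\ell_N=T^{t_N}\iota$ and $F=I$. This sequence is uniform, and (D1) is (I1). For (D2), apply (I2) $t_{N+1}-t_N$ times. The pairs with input $u_N$ are then final and can be deleted. □

The converse is the substantial part. A digest provides no fixed map leading from $\ell_N$ to $\ell_{N+1}$. Moreover, (D2) only has to hold for the labels that actually occur, whereas an invariant must be inductive on all the states it admits.

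The program constructed in the Appendix bridges this gap. At each stage it generates an arithmetic proof of (D2). Each run checks its own share of that proof, and one invariant certifies the combined checks for all stages.

### 4.2 Recursion Equations and Caches

A specification is a *recursion equation* if its clauses have the form

$$
\begin{aligned}
f(X,Z)\leftarrow{}& X\in G,\ X_1=a_1(X),\ f(X_1,Y_1),\ \dots,\\
&X_m=a_m(X,Y_1,\dots,Y_{m-1}),\ f(X_m,Y_m),\ Z=b(X,Y_1,\dots,Y_m),
\end{aligned}
$$

where the maps $a_l$ and $b$ are total and definable, and the guards $G$ partition $D$. Each $x\in D$ then has a unique sequence of *calls* $x_1,\dots,x_m\in D$, given by $x_l=a_l(x,f(x_1),\dots,f(x_{l-1}))$. The $l$-th call is *nested* if $a_l$ depends on some $Y_i$.

**Definition 4 (Cache).** A *cache* consists of a uniform sequence $(\kappa_N)$ and a definable relation $K$. The sets $K_N(x)=\{(u,v):K(\kappa_N(x),u,v)\}$ must satisfy the following conditions for all $N$ and all $x\in D_N$.

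- **(C1)** $K_N(x)$ is empty if $N=0$. Otherwise it is contained in $K_{N-1}(x)\cup\{(u_{N-1},f(u_{N-1}))\}$.
- **(C2)** If a nested call $u$ of $x$ is revealed at stage $N$, then $(u,f(u))\in K_N(x)$.

Thus an entry of the table can enter the cache of $x$ only at the moment it is revealed. Entries may be evicted, unless $x$ needs them. The contents must always be described by a fixed number of integers.

**Theorem 3 (Realizability of Recursion Equations).**

1. *A recursion equation that has a cache is realizable.*
2. *Suppose that in each clause only the last call may be nested, and that $b$ is injective in $Y_m$ whenever that call is nested. Then the equation is realizable only if it has a cache.*

**Corollary 1.** *A recursion equation is realizable if there is a computable function $\beta$ such that, for every $N$, no $x\in D_{\beta(N)}$ has a nested call among $u_0,\dots,u_{N-1}$. In particular, every recursion equation without nested calls is realizable.*

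*Proof.* Let $\kappa_N(x)$ list the revealed nested calls of $x$ with their values. This list has bounded length, and it is empty outside a finite set that can be computed from $N$. □

**Example 2.** The corollary covers Pascal's rule for binomial coefficients. It also covers the usual equations for Ackermann's function and Hofstadter's recursion $g(0)=0$, $g(n)=n-g(g(n-1))$, because $A(m,n)>n$ and $g(n)\ge n/2$.

It applies as well to $\mathit{Spec}_{sort}$ with S2 replaced by $f(2n)=f(n)$. Hence realizability depends on the specification and not only on the function.

**Example 3.** On the positive integers, the equations $f(2n+1)=1$ and $f(2n)=2f(f(n))$ specify the largest power of two dividing the argument. As in $\mathit{Spec}_{sort}$, each nested call is made by infinitely many inputs. Here, however, whether $x$ makes a given nested call depends only on $x$ modulo a power of two. The cache holding exactly the needed entry is therefore uniform with $M=2$, and the specification is realizable.

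## 5 Increasing the Power of Linearization by Selective Unfolding

A natural variant of LIN splits a clause into cases and unfolds only some of the atoms in each case. We describe it at the level of invariants.

A *selection rule* is a definable map that, given a list whose states are not all halted, chooses a nonempty set of positions with non-halted states. An *invariant under the rule* is defined by (I1)–(I3), except that in (I2) the map $T$ is applied only at the chosen positions. These are essentially the composition-invariant pairs of Shemer et al. (2019).

Under any rule, terminating runs all reach their end. So a terminating program with such an invariant still computes $f$.

A rule has *bounded delay* if, for some $b$, no non-halted position goes unselected for $b$ consecutive steps. LIN is the case $b=1$. Let $\mathit{Spec}_{idem}$ be the following specification of $\sigma$, in which every clause is linear.

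```
f(0,0).                      f(2*N,Y) :- N>=1, f(N,Y).
f(2*N+1,2*Y+1) :- f(N,Y).    f(Y,Y)   :- f(N,Y).
```

Its last clause says that sorting is idempotent.

**Theorem 4 (Selective Unfolding).**

1. *For every specification in the sense of Definition 1, some terminating program has an invariant under some selection rule.*
2. *For $\mathit{Spec}_{idem}$, no terminating program has an invariant under a rule with bounded delay.*

## 6 Conclusions and Related Work

For single-predicate specifications whose precondition is the domain of the function, we have determined when LIN followed by LA-solving can verify some terminating program. One nested call can make this impossible. Selective unfolding removes the obstruction, provided that delays may be unbounded.

The closest work is De Angelis et al. (2015). Their Theorem 2 shows that the clauses for one Fibonacci program are not LA-solvable before linearization. De Angelis et al. (2018) study when unfold/fold transformations preserve definable models. Our Theorem 1 concerns the clauses obtained after linearization, and it ranges over all terminating programs.

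Reasoning about several runs through a product goes back at least to self-composition (Barthe et al. 2004), and Lemma 1 is the expected link between LIN and the lockstep product. Shemer et al. (2019) exhibit a program that needs a nonlinear invariant under one alignment of its runs and has a linear invariant under another. Unno et al. (2021) and Itzhaky et al. (2024) search for alignments by constraint solving. Nagasamudram and Naumann (2021) relate classes of alignments to proof rules. In all these works the program is given. Bruni et al. (2020) study how the precision of an abstract interpretation varies among equivalent programs, for properties of single runs. We know of no earlier result on the existence of a verifiable implementation of a recursive Horn specification.

Our constructions use several known ideas. Programs that check themselves on other inputs are due to Blum and Kannan (1995), and additional runs are used to enforce a relational property in secure multi-execution (Devriese and Piessens 2010). Lemma 3 below places predicate abstraction (Graf and Saïdi 1997) inside the program. Lemma 4 combines branching on hyperplanes (Lenstra 1983) with the splitting of linear inequalities among several parties, as in the analysis of cutting planes by Impagliazzo et al. (1994).

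The programs we construct are existence proofs and are not efficient. They loop if a run-time test fails, and their termination is established by our arguments and not by LIN. We leave open which specifications remain realizable when the program must terminate from every state, and what changes when auxiliary predicates are allowed.

## Appendix

### Proof of Lemma 1

Read a list of pairs $(s,y)$ as a conjunction of ground atoms $run(s,y)$. A list without failed pairs has a *resolvent*, obtained by deleting its final pairs and applying $T$ to the other states. On ground instances, unfolding a definition replaces its body by the resolvent, and discards the instances that contain a failed pair.

*Only if.* Fix an LA-solution. Call a list *refuted* if it is the body of a ground instance of a definition whose head is false in the solution, or if it is a single atom that is false in the solution. This property is definable.

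The solution satisfies the folded clauses and the clauses for $run$. Hence the resolvent of a refuted list is nonempty and refuted. The solution also satisfies the goals, so the lists in (I1) are refuted. It follows that the lists containing a failed pair or a refuted sublist form an invariant.

*If.* Let $I$ be an invariant. It is closed under resolvents and does not contain the empty list. Interpret $run(s,y)$ as $((s,y))\notin I$, and $r(x,y)$ as $x\in D\wedge run(\iota(x),y)$. Let $newp(V)$ hold iff the body of its definition lies outside $I$ for some values of the variables not in $V$.

The original linear clauses and goals are satisfied. Consider a ground instance of a derived clause whose body is true. If the body has an atom, choose witnesses for the variables hidden by folding. These variables occur neither in the head nor in the constraint. In either case we obtain an instance of the clause before folding, with a true constraint and with a list of atoms outside $I$.

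If the clause is a goal, this contradicts (I1). Otherwise that list is the resolvent of an instance of the body defining the head. That instance is also outside $I$, so the head is true. □

If the atoms also carry the final values of the other program variables, the same proof applies. In the first part one quantifies universally over those values when defining the invariant, and in the second part one ignores them.

### Proof of Theorem 2, 'if' part

We need two lemmas. Consider integer *register states* that include a halting flag and an output register. An *instruction* is a definable partial map on register states that fixes the halted ones. A *test* is an instruction that is the identity where it is defined.

An *assertion* is a definable set of lists of pairs $(s,y)$, where $s$ is a register state. A triple $\{A\}\,g\,\{A'\}$ is *valid* if applying $g$ to all states of a list in $A$ gives a list in $A'$, whenever $g$ is defined on all those states. An *annotation* of a sequence $g_0,g_1,\dots$ is a sequence of assertions such that all triples $\{A_t\}\,g_t\,\{A_{t+1}\}$ are valid.

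**Lemma 3.** *Fix a definable initialization of the registers, and a computable sequence $g_0,g_1,\dots$ drawn from a finite set of instructions. Suppose that on every input in $D$ the successive instructions are all defined and a halted state is reached. Suppose also that the sequence has an annotation drawn from a finite set of assertions, all satisfying (I3), with $A_0$ satisfying (I1). Then Spec is realizable.*

*Proof.* Close the finite set of assertions under binary intersection. Let $\delta(A,g)$ be its least member $A'$ such that $\{A\}\,g\,\{A'\}$ is valid, if there is one. This is a finite table. Iterating it from $A_0$ along the sequence is always possible, because by induction the $t$-th result is contained in $A_t$.

Take a counter machine that emits $g_0,g_1,\dots$. The states of our program are a non-halting sink and the triples $(c,A,s)$, where $c$ is a configuration of the machine, $A$ is the index of an assertion, and $s$ is a register state. Initially $A=A_0$. Halting and output are read from $s$.

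A step from a non-halted triple advances $c$. If an instruction $g$ is emitted, the step also replaces $A$ by $\delta(A,g)$ and $s$ by $g(s)$, and it enters the sink if either is undefined. This program terminates on $D$.

Let $I$ consist of two kinds of lists:

- the lists that contain the sink;
- the lists for which there are $c$ and $A$ such that all non-halted states have these first two components, and the register parts, with the proposed outputs, form a list in $A$.

All non-halted states of a list of the second kind emit the same instruction, if any. Hence $I$ satisfies (I2). Conditions (I1) and (I3) follow from the hypotheses. □

Let register $X$ hold the input. For fixed $M$ and fixed dimensions, any $M$-map of $X$ can be evaluated by a computable sequence of instructions, drawn from a fixed finite set and independent of $X$. Indeed, $e$ divisions by $M$ give $z=\lfloor X/M^e\rfloor$. Repeated additions and subtractions give any integer affine function of $X$ and $z$. Signs of such functions determine the cell, and conditional assignments select the corresponding value.

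The next lemma lets several runs establish any true definable relation among such values. Its assertions concern $j$ non-halted states, and $W_i$ denotes a tuple $W$ of registers in the $i$-th state.

**Lemma 4.** *Fix $M$, $j\ge1$, and a definable relation $Q(W_1,\dots,W_j)$. There are finite sets of instructions and assertions with the following property. Let $\gamma$ be an $M$-map with domain $E$, such that $Q(\gamma(x_1),\dots,\gamma(x_j))$ holds for all $x_1,\dots,x_j\in E$. From $\gamma$ one can compute a finite sequence of these instructions that:*

1. *changes only additional work registers;*
2. *is defined on every state with $X\in E$ and $W=\gamma(X)$;*
3. *has an annotation by these assertions leading from* true *to $Q(W_1,\dots,W_j)$.*

*Proof.* Call the executions in (2) *intended*. The annotation must be valid for all states, whereas the tests need only succeed in intended executions.

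Write $Q$ as a Boolean combination of congruences modulo some $m$ and inequalities $\sum_i\tau_i(W_i)\ge0$, with each $\tau_i$ integer affine. After replacing $M$ by $Mm$ and refining the cells, we may assume that $\gamma$ is constant modulo $m$ on each cell. Put $n=jq$.

*Registers and assertions.* Besides scratch registers, every state has, for each $i\le j$, flags $C^i,B^i$ and integer registers $S^i,R_0^i,\dots,R_n^i$. A run does not know its position in the list, so it maintains these registers for all $i$.

Let $C_i$ and $B_i$ say that the flags $C^i$ and $B^i$ are set in the $i$-th state. Let $[S]$ be the sum over $i$ of register $S^i$ in the $i$-th state, and define $[R_l]$ likewise.

The *hypotheses* are the inequalities of $Q$, the inequalities $[R_l]\ge0$ and $[R_l]\ge1$, and their negations. Over the integers, each has the form $\sum_i\tau_i\ge0$, where $\tau_i$ is an affine term in the registers of the $i$-th state.

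The assertions are the Boolean combinations of the hypotheses, the inequality $[S]\ge0$, the statements $C_i$ and $B_i$, and the statements giving the residues of the $W_i$ modulo $m$. Up to equivalence there are finitely many. Assertions about unchanged registers are carried along without mention.

*Fixed cells.* Fix cells $E_1,\dots,E_j$ of $\gamma$, with polyhedra $P_1,\dots,P_j$. Suppose that, in intended executions, $C^i$ is set iff $X\in E_i$.

In an intended execution with $X\in E_i$, the tuple $W$ is a known integer affine function of $z$. The same will hold for each $R_l^i$ in use. Substituting these functions into a conjunction $\Phi$ of hypotheses defines a rational polyhedron

$$P(\Phi)\subseteq P_1\times\dots\times P_j\subseteq\mathbb R^n$$

in the variables $z_1,\dots,z_j$. To *refute* $\Phi$ means to give a sequence, defined in intended executions, with an annotation from *true* to $\neg(C_1\wedge\dots\wedge C_j\wedge\Phi)$.

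**Claim.** *Suppose that $P(\Phi)$ has no integer point and has dimension $\nu$, where $\nu=-1$ if it is empty. If $\Phi$ does not mention $R_0,\dots,R_\nu$, then $\Phi$ can be refuted by changing only these registers, $S$, and scratch registers.*

We use induction on $\nu$.

*Case $\nu=-1$.* Let the hypotheses in $\Phi$ be $\sum_i\tau_{l,i}\ge0$, and let $\varphi_{l,i}(z_i)$ be $\tau_{l,i}$ after the substitution. By Farkas' lemma there are natural numbers $\mu_l$, and integer affine functions $\psi_i$ that are nonnegative on $P_i$, such that

$$\sum_i\Big(\sum_l\mu_l\,\varphi_{l,i}(z_i)+\psi_i(z_i)\Big)$$

is a negative constant. The tuples $z_i$ are disjoint. So the $i$-th summand is itself an integer constant $c_i$, and $\sum_ic_i<0$.

Clear all the $S^i$. For each $l$, execute $\mu_l$ times the instruction that adds $\tau_{l,i}$ to $S^i$ for all $i$. This maintains the assertion $\Phi\to[S]\ge0$. Then, for each $i>1$, move the amount $c_i$ from $S^i$ to $S^1$, one unit at a time. These moves leave $[S]$ unchanged.

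In an intended execution with $X\in E_i$, we now have $S^i=-\psi_i(z)\le0$ if $i>1$, and $S^1=\sum_hc_h-\psi_1(z)<0$ if $i=1$. Hence the test

$$(C^1\to S^1<0)\ \wedge\ \bigwedge_{i>1}(C^i\to S^i\le0)$$

succeeds in intended executions. Any $j$ states that pass it satisfy $C_1\wedge\dots\wedge C_j\to[S]<0$. This refutes $\Phi$.

*Case $\nu\ge0$.* Put $P=P(\Phi)$. There is an integer linear form $h$, bounded on $P$, such that $P\cap\{h=c\}$ has dimension below $\nu$ for every integer $c$. We distinguish two cases.

- The affine hull of $P$ has no integer point. Then some integer linear form has a constant non-integer value on it (Schrijver 1986, Corollary 4.1a), and we take that form.
- The hull has an integer point. Then every large enough ball in the hull contains one. So the recession cone of $P$ has dimension below $\nu$, since otherwise $P$ would contain such a ball. Take $h$ vanishing on that cone and nonconstant on the hull. It is bounded on $P$, which is the sum of a polytope and the cone.

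Write $h=\sum_ih_i(z_i)$, and choose integers $c'$ and $c''$ with $c'\le h<c''$ on $P$. Let $R=R_\nu$. Load $h_i(z)$ into each $R^i$ and subtract $c'$ from $R^1$. The first case refutes $\Phi\wedge\neg([R]\ge0)$, which gives

$$C_1\wedge\dots\wedge C_j\wedge\Phi\ \to\ [R]\ge0.\tag{$*$}$$

Repeat the following $c''-c'$ times. Refute $\Phi\wedge[R]\ge0\wedge\neg([R]\ge1)$ by the induction hypothesis, and then decrement $R^1$. Each repetition restores $(*)$.

At the end $[R]$ represents $h-c''$, so the first case refutes $\Phi\wedge[R]\ge0$. Together with $(*)$, this refutes $\Phi$ and proves the Claim.

*Establishing $Q$ on the fixed cells.* Test that, for each $i$, if $C^i$ is set then $W$ has the residue that $\gamma$ takes on $E_i$. This is one of finitely many tests. Consider each conjunction $\Phi$ that decides all inequalities of $Q$ and, with these residues, makes $Q$ false. By the assumption on $\gamma$, the polyhedron $P(\Phi)$ has no integer point. Refuting all these conjunctions gives $C_1\wedge\dots\wedge C_j\to Q$.

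*All cells.* We remove the premises $C_i$ for $i=j,\dots,1$. Fix $E_1,\dots,E_{i-1}$ and clear $B^i$. For each cell $E_i$ in turn, set $C^i$ to the truth value of $X\in E_i$, establish $C_1\wedge\dots\wedge C_i\to Q$, and execute $B^i:=B^i\vee C^i$. This maintains

$$C_1\wedge\dots\wedge C_{i-1}\wedge B_i\to Q.$$

Finally, test $B^i$. The test succeeds in intended executions, since the cells cover $E$, and it yields $C_1\wedge\dots\wedge C_{i-1}\to Q$. For $i=1$ we obtain $Q$.

All choices above are effective. The coefficients of $\gamma$ affect only the order of the instructions and how often they are repeated. □

*The program.* Let $(\ell_N),F$ be a digest. We use registers $X,L,L',U,V$ and two main assertions.

- $A_0$: no state is halted, and the pairs $(X,y)$ form a violation.
- $A^*$: some pair is failed, or the pairs $(L,y)$ of the non-halted states form a list in $F$.

Both satisfy (I3), and $A_0$ satisfies (I1).

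To *check* a family $Q_1,\dots,Q_k$, we apply Lemma 4 for each $j\le k$. Its assertions are placed under the premise "exactly $j$ states are non-halted" and refer to those states. We conjoin them with the current main assertion and with the conclusions already obtained for smaller $j$.

The sequence begins by computing $L:=\ell_0(X)$ and checking:

> For all $y_1,\dots,y_j$, if $((X_i,y_i))_i$ is a violation, then $((L_i,y_i))_i\in F$.

By (D1), Lemma 4 applies with $E=D$. The check leads from $A_0$ to $A^*$.

Then, for $N=0,1,\dots$, the sequence computes $L':=\ell_{N+1}(X)$ and $V:=f(u_N)$. It sets the flag $U$ iff $X=u_N$, and it checks:

> For all $y_1,\dots,y_j$, if $((L_i,y_i))_i\in F$ and $y_i=V_i$ whenever $U_i$ is set, then the pairs $(L'_i,y_i)$ with $U_i$ not set form a list in $F$.

By (D2), Lemma 4 applies with $E=D_N$. Neither this relation nor $M$ depends on $N$.

The stage ends with the instruction "if $U$ is set, halt with output $V$; otherwise $L:=L'$". By the relation just checked, this instruction restores $A^*$.

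The whole sequence is computable, and it uses finitely many instructions and assertions. On input $u_N$ it halts at stage $N$. Lemma 3 completes the proof. □

### Proof of Theorem 3

*Part 1.* Extend $\kappa_N(x)$ and $K_N(x)$ with the revealed non-nested calls of $x$ and their values. These calls are fixed definable functions of $x$, so uniformity and (C1) are preserved. Now (C2) holds for all calls. By (C1), for $x\in D_N$ the set $K_N(x)$ contains only revealed true pairs.

Say that an input is *promised* if it is a call of a revealed input. The promised inputs form a finite set, computable from $N$. Let $\ell_N(x)$ record $x$, $u_N$, $\kappa_N(x)$, whether $x$ is promised, and in that case $f(x)$. This sequence is uniform.

Reject a list at stage $N$ if its unrevealed part $\Lambda$ satisfies one of two conditions.

**(a)** $\Lambda$ contains a false pair whose input is promised.

**(b)** $\Lambda$ contains a pair $(x,z)$, and there are pairs $(x_1,y_1),\dots,(x_i,y_i)$, with $i\ge0$, each in $\Lambda$ or in $K_N(x)$. They satisfy $x_l=a_l(x,y_1,\dots,y_{l-1})$ for the clause of $x$, and one of the following holds:

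- $i=m$ and $z\ne b(x,y_1,\dots,y_m)$;
- $i<m$, and $a_{i+1}(x,y_1,\dots,y_i)$ is revealed but has no entry in $K_N(x)$.

Both conditions are definable from the labels and the proposed outputs. Condition (b) gives (D1).

For (D2), suppose that $\Lambda$ is rejected and has no false pair with input $u_N$. Condition (a) clearly persists. For (b) there are two cases.

Suppose that $x\ne u_N$. Every pair of the witnessing sequence either stays in the unrevealed part or is a true pair revealed at stage $N+1$. If all pairs of the second kind are in $K_{N+1}(x)$, the same witness works, because a missing entry stays missing by (C1). Otherwise, cut the sequence just before the first such pair that is not in $K_{N+1}(x)$. The result is a witness that ends with a missing entry.

Suppose that $x=u_N$, so that $z=f(x)$. If all pairs of the sequence were true, they would be the first calls of $x$ with their values. Both endings would then be impossible, by the equation and by (C2). So there is a first false pair, and its input is a call of $u_N$. Being false, this pair belongs to $\Lambda$ and its input differs from $u_N$. Thus (a) holds at stage $N+1$.

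We have a digest, and Theorem 2 applies.

*Part 2.* By Theorem 2, take a digest. Put $K_N(x)=\emptyset$ if $x$ has no nested call. Otherwise let $x_1,\dots,x_{m-1}$ be its non-nested calls. For $\bar y=(y_1,\dots,y_{m-1})$ and an integer $v$, put

$$\Lambda(\bar y,v)=\big((x,b(x,\bar y,v)),\ (x_1,y_1),\dots,(x_{m-1},y_{m-1})\big).$$

Let $(u,v)\in K_N(x)$ iff $u$ is revealed at stage $N$ and there is $\bar y$ such that:

- $u=a_m(x,\bar y)$;
- the revealed pairs of $\Lambda(\bar y,v)$ are true;
- $\Lambda(\bar y,v)$ is not rejected at stage $N$.

This is a fixed definable condition on $x$, $u_N$, $\ell_N(x)$, the labels $\ell_N(x_l)$, and the values $f(x_l)$ of the revealed $x_l$. These data form a uniform sequence $\kappa_N(x)$.

Condition (C2) holds because a list of true pairs is never rejected.

For (C1), let $(u,v)\in K_N(x)$, with witness $\bar y$. Then $N>0$. Suppose that $v\ne f(u)$. By injectivity of $b$, appending $(u,f(u))$ to $\Lambda(\bar y,v)$ gives a violation. Its revealed pairs are true, so it is rejected. But it has the same unrevealed part as $\Lambda(\bar y,v)$, a contradiction. Hence $v=f(u)$.

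By (D2), the list $\Lambda(\bar y,v)$ was not rejected at stage $N-1$ either. So $(u,v)\in K_{N-1}(x)$ unless $u=u_{N-1}$. □

### Proof of Theorem 4

*Part 1.* Since $f$ is computable, some counter program $(\iota_0,T_0,H_0,o_0)$ computes it. Our program keeps its input $x$ and works in two phases.

In phase 1 it starts with $s=\iota_0(x)$ and applies $T_0$ until $s\in H_0$. After that, $s$ never changes.

In phase 2 it goes through the tuples $\bar w\in\{u\in D:u\preceq x\}^k$ in lexicographic order. On entering a tuple it sets $t_l=\iota_0(w_l)$ for all $l$. It applies $T_0$ to all the $t_l$ together until they are all in $H_0$. Then it tests that:

- no prefix of $((w_l,o_0(t_l)))_l$ is a violation;
- $o_0(t_l)=o_0(s)$ whenever $w_l=x$.

If the test fails, the program enters a non-halting sink. After the last tuple it halts with output $o_0(s)$. All steps are definable, and on inputs in $D$ all tests succeed. So the program terminates.

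Given a list with inputs $x_1,\dots,x_j$, let $i$ be the first position with the $\prec$-largest input. Let $\bar x$ be the tuple of inputs, padded to length $k$ with copies of $x_i$. The invariant says that $((x_l,y_l))_l$ is a violation, that $s\in H_0$ in every state past phase 1, and that one of the following holds.

- **(i)** All positions other than $i$ are in their initial states. Position $i$ is in phase 1, or at a tuple of its enumeration before $\bar x$.
- **(ii)** Position $i$ is at the tuple $\bar x$. Every other position $l$ is in phase 1, and its register $s$ equals the register $t_l$ of position $i$.
- **(iii)** Some position $l$ is in the sink, or has $s\in H_0$ and $o_0(s)\ne y_l$.

In case (i) the rule selects $i$. In case (ii) it selects $i$ and the other positions with $s\notin H_0$. Otherwise it selects all non-halted positions.

Initial lists satisfy (i), and each case implies (I3). Case (iii) is preserved by any move. A step from (i) leads to (i) or (ii).

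A step from (ii) preserves (ii) until the test is executed. If the test fails, (iii) holds. If it succeeds, then $o_0(t_l)\ne y_l$ for some $l\le j$, since $((x_l,y_l))_l$ is a violation. This gives (iii), by the equality in (ii) if $l\ne i$, and by the second part of the test if $l=i$.

*Part 2.* Suppose that a terminating program has an invariant $I$ under a rule with delay bound $b$. The program computes $\sigma$. Let $E(s,y)$ mean that there is no final pair $p$ with $(p,(s,y))\in I$. Given $J$, let $t$ bound the running times on the inputs below $2^J$, and put $\lambda(n)=T^{bt}\iota(n)$.

If $y=\sigma(n)$, then from any list $(p,(\lambda(n),y))$ with $p$ final the rule reaches a list of final pairs. So $E(\lambda(n),y)$ holds.

If $0\le y<2^J$ and $y$ is not sorted, then $((y,\sigma(y)),(n,y))$ is a violation of the last clause. Within $bt$ steps the first pair becomes final, while the second state advances at most $bt$ times. From then on only the second state can move, so it reaches $\lambda(n)$. Hence $E(\lambda(n),y)$ fails.

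This contradicts Lemma 2. □
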